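# Universality of the submodular-supermodular procedure, with applications to discriminative structure learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask for which submodular functions $g$ the difference $f-g$ can be minimized efficiently for every submodular $f$. We show that the submodular-supermodular procedure of Narasimhan and Bilmes, with a suitable deterministic choice of permutations, is nearly the best algorithm for each individual $g$. With this choice the procedure always comes within $\epsilon$ of the global minimum. Suppose that some randomized algorithm designed specially for $g$ achieves error $\epsilon/120$ with $Q$ queries to $f$. Then the procedure stops after $(nQ)^{O(\log(n+n\Delta/\epsilon)\log\log n)}$ iterations, where $n$ is the size of the ground set and $\Delta$ is the largest variation of a marginal gain of $g$. For integer-valued $g$ and exact minimization, the number of iterations is $(nQ)^{O(\Delta)}$. So for bounded $\Delta$, the problem has polynomial query complexity if and only if $g$ is a maximum of polynomially many modular functions, and one polynomial time algorithm solves all of these cases. We also give an explicit parameter of $g$ that governs the complexity. In feature selection and discriminative structure learning it is a ratio of conditional mutual informations.

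## 1 Introduction

Differences of submodular functions were brought into machine learning by Narasimhan and Bilmes [14], who used them to select features with shared costs and to learn discriminative graphical models. To minimize $f-g$, their submodular-supermodular procedure picks a permutation of the ground set and forms the corresponding modular lower bound $h$ on $g$. It then minimizes the submodular function $f-h$, which takes polynomial time [10, 15], and repeats. They left two questions open: what can be guaranteed about the result, and how many iterations are needed.

In the worst case both questions have negative answers. Iyer and Bilmes [11] showed that the problem is inapproximable and can need exponentially many queries, and that finding a local minimum is PLS-complete. They also observed that the choice of permutation matters greatly in practice. Byrnes [2] showed that the procedure can take exponentially many iterations. On the positive side, there are convergence rates to approximate local minima [4, 11] and an exact branch-and-bound method of exponential complexity [12].

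These results do not say which instances are hard. The term $g$ describes how the objective departs from submodularity, and some departures are harmless. For example, if $g$ is a maximum of a few modular functions, then a few submodular minimizations find the global optimum. One might expect other tractable cases, in which a cleverer algorithm adapts its search to the values of $f$ that it has seen.

In this paper, we show that there are essentially no others. We give a rule for choosing permutations that looks only at $g$. For every $g$, we bound its number of iterations in terms of the query complexity of the best algorithm for that $g$. The loss is polynomial for integer-valued functions with bounded marginal gains. It is quasi-polynomial for real-valued functions at inverse polynomial relative accuracy. To our knowledge, no such comparison was known for any algorithm for this problem.

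The proof turns an arbitrary algorithm into a short list of sets, and uses that list to count the iterations of the procedure. Three ingredients come from earlier work. Decision trees that branch on large marginal gains were used for private data release and learning in [9, 6]. For integer values in $[0,R]$ they have $n^{O(R)}$ leaves, a bound that says nothing once $R\ge n$. Our hard functions adapt the truncated rank functions of [8, 16] to an arbitrary given $g$. The encoding of a path by a small fingerprint goes back to Kleitman and Winston [13].

## 2 Preliminaries

Throughout, $|V|=n\ge3$, and the constants in $O(\cdot)$ are absolute. For a vector $w$ we write $w(A)=\sum_{i\in A}w_i$. Modular functions may have a constant term. Oracle calls and arithmetic operations take unit time.

**Definition 1.** *A function $g:2^V\to\mathbb R$ is submodular if each marginal gain*
$$\partial_i g(S)=g(S\cup\{i\})-g(S\setminus\{i\})$$
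*is nonincreasing in $S$. We write $\Delta=\Delta(g)=\max_i\,[\partial_i g(\emptyset)-\partial_i g(V)]$.*

**Proposition 2.** *Let $g$ be submodular, let $\pi$ be a permutation of $V$, and let $S_j=\{\pi(1),\dots,\pi(j)\}$. The modular function $h_\pi$ that agrees with $g$ on $S_0,\dots,S_n$ satisfies $h_\pi\le g$ everywhere.*

*Proof.* See [3]. □

For $C\subseteq D\subseteq V$, the interval $\mathcal I=[C,D]$ is the family of sets $S$ with $C\subseteq S\subseteq D$. Its free elements are those of $F=D\setminus C$.

**Definition 3.** *For $A\subseteq F$ let*
$$J_{\mathcal I}(A)=g(C\cup A)+g(D\setminus A)-g(C)-g(D).$$
*Put*
$$\kappa(\mathcal I)=\max_{A\subseteq F}J_{\mathcal I}(A),\qquad c_i(\mathcal I)=J_{\mathcal I}(\{i\})=\partial_i g(C)-\partial_i g(D),\qquad c(\mathcal I)=\max_{i\in F}c_i(\mathcal I),$$
*with $c(\mathcal I)=0$ if $F$ is empty.*

The function $J_{\mathcal I}$ is nonnegative and submodular, vanishes at $\emptyset$, and is symmetric: $J_{\mathcal I}(A)=J_{\mathcal I}(F\setminus A)$. Hence $c\le\kappa\le nc$. Passing to a subinterval cannot increase $c_i$ for an element that stays free. The number $\kappa$ measures how far $g$ is from modular on the interval.

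**Lemma 4.** *Suppose $\pi$ lists first $C$, then $F$, then $V\setminus D$. Then $g-h_\pi$ vanishes at $C$ and $D$, and $0\le g-h_\pi\le\kappa(\mathcal I)$ on $\mathcal I$.*

*Proof.* Both $C$ and $D$ are initial segments of $\pi$. The values of $g-h_\pi$ at $C\cup A$ and $D\setminus A$ are nonnegative and add up to $J_{\mathcal I}(A)$. □

**Proposition 5.** *Let $J:2^F\to\mathbb R$ be nonnegative and submodular.*

1. *The deterministic double greedy algorithm finds a set of value at least $\frac13\max J$ using $O(|F|)$ evaluations.*
2. *If $J$ is symmetric, a uniformly random set has expected value at least $\frac12\max J$.*

*Proof.* See [1] for the first statement and [5] for the second. □

Our benchmark is the following quantity.

**Definition 6.** *For $\delta\ge0$, let $Q_\delta(g)$ be the least $Q\ge1$ for which some randomized algorithm does the following. For every submodular $f$, it makes at most $Q$ value queries to $f$, and with probability at least $2/3$ it returns a set $S$ with*
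$$f(S)-g(S)\le\min(f-g)+\delta.$$
*We write $M_\delta(g)=n\,(Q_\delta(g)+1)$.*

Such an algorithm may depend on $g$ in any way and may use unlimited computation.

We will use two symmetries. First, subtracting a modular function from $g$ changes neither $J_{\mathcal I}$ nor $Q_\delta$. By Lemma 4, we may therefore *normalize* $g$ on a given interval, so that $g(C)=g(D)=0$ and $0\le g\le\kappa(\mathcal I)$ on $\mathcal I$. Second, the *reflection* $g^*(S)=g(V\setminus S)$ is submodular and has $Q_\delta(g^*)=Q_\delta(g)$. On $\mathcal I^*=[V\setminus D,V\setminus C]$ it has the same function $J$ as $g$ has on $\mathcal I$.

### 2.1 Feature selection

Let $g(S)=H(X_S)$ be the joint entropy of a set of features, and let $f$ be a submodular cost. Then
$$J_{\mathcal I}(A)=I(X_A;X_{F\setminus A}\mid X_C).$$
Thus $\kappa$ is the largest conditional mutual information across a split of the free features, and $c$ is the largest between one free feature and the rest. The number $Q_\delta(g)$ measures the difficulty of selecting from these features under an arbitrary cost model.

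### 2.2 Discriminatively structured graphical models

Let $Y$ be the class, let $Z$ be a candidate separator, and let $V$ index the remaining variables. The tree learner of [14] looks for a nontrivial split that minimizes the explaining away residual (EAR) $f-g$, where
$$f(S)=I(X_S;X_{V\setminus S}\mid Z,Y),\qquad g(S)=I(X_S;X_{V\setminus S}\mid Z).$$
Here $g$ depends only on the unlabeled distribution, and
$$J_{\mathcal I}(A)=I(X_A;X_{F\setminus A}\mid X_C,Z)+I(X_A;X_{F\setminus A}\mid X_{V\setminus D},Z).$$

## 3 The branching submodular-supermodular procedure

In this section, we describe the procedure and bound its number of iterations. An iteration is the same as in [14]: choose $\pi$ and minimize $f-h_\pi$. Only the source of the permutations is new. We split the cube on the element whose marginal gain varies most, and we stop splitting when $g$ is nearly modular.

---
**Algorithm 1:** branch$(C,D)$, first called with $C=\emptyset$ and $D=V$

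**Data**: Submodular functions $f$ and $g$, and an accuracy $\epsilon\ge0$

**Result**: A set whose value is at most $\epsilon$ above the minimum of $f-g$ on $\mathcal I=[C,D]$

1. Use double greedy to compute a number $\kappa'$ with $\kappa(\mathcal I)/3\le\kappa'\le\kappa(\mathcal I)$.
2. If $\kappa'\le\epsilon/3$, take a permutation $\pi$ listing $C$, then $D\setminus C$, then $V\setminus D$. Return a minimizer of $f-h_\pi$.
3. Otherwise choose $i\in D\setminus C$ maximizing $c_i(\mathcal I)$. Call branch$(C\cup\{i\},D)$ and branch$(C,D\setminus\{i\})$. Return the result with the smaller value of $f-g$.
---

The recursion tree depends only on $g$ and $\epsilon$. Let $N_\epsilon(g)$ be its number of leaves, which is the number of iterations. The running time is $n^{O(1)}N_\epsilon(g)$.

**Proposition 7.** *For every $S\subseteq V$, one of the modular functions used by Algorithm 1 satisfies $h_\pi(S)\ge g(S)-\epsilon$. The algorithm returns a set of value at most $\min(f-g)+\epsilon$. In particular, $Q_\epsilon(g)\le n^{O(1)}N_\epsilon(g)$.*

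*Proof.* The leaves partition $2^V$ and each has $\kappa\le\epsilon$, so Lemma 4 gives the first claim. Apply it to a minimizer $S$ of $f-g$. The set $A$ found with the corresponding $\pi$ satisfies
$$f(A)-g(A)\le f(A)-h_\pi(A)\le f(S)-h_\pi(S)\le f(S)-g(S)+\epsilon.\qquad\square$$

Our main result is a converse to the last statement of Proposition 7.

**Theorem 8.** *Let $g$ be any submodular function. For $\epsilon>0$ put $L=\ln(n+n\Delta/\epsilon)$.*

1. *For every $\epsilon>0$,*
$$N_\epsilon(g)\le M_{\epsilon/120}(g)^{O(L\log\log n)}.$$
2. *If $g$ is integer-valued, then*
$$N_0(g)\le M_0(g)^{O(\Delta)}\qquad\text{and}\qquad N_0(g)\le M_0(g)^{O(\log(2+\Delta)\log\log n)}.$$
3. *For $\epsilon>0$, let $k$ be the maximum of $\kappa(\mathcal I)/c(\mathcal I)$ over the intervals with $\kappa(\mathcal I)>\epsilon/3$, or $1$ if there are none. Then*
$$M_{\epsilon/120}(g)\ge e^{k/160}\qquad\text{and}\qquad N_\epsilon(g)\le n^{O(kL)}.$$

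The proof takes the rest of this section. Fix $\delta\ge0$ and write $M=M_\delta(g)$.

### 3.1 From an algorithm to a list of sets

The next lemma is the only place where the competing algorithm appears.

**Lemma 9.** *Let $C,T\subseteq V$ be disjoint, and let $m\in\mathbb R^T$ satisfy $w_i:=\partial_i g(C)-m_i\ge0$ for all $i\in T$. For $A\subseteq T$ put*
$$r(A)=g(C\cup A)-g(C)-m(A),$$
*and let $\rho=\max_{A\subseteq T}r(A)$. There is a list of at most $M$ subsets of $T$ such that, for every $P\subseteq T$, some $W$ in the list satisfies*
$$w(W\cap P)\ge r(P)-\delta\qquad\text{and}\qquad w(W\setminus P)\le\rho-r(P)+\delta.\tag{1}$$

*Proof.* Fix $\delta'>\delta$. On subsets of $T$ define
$$u(A)=\min\{w(A),\rho\},\qquad u_P(A)=\min\{w(A),\ \rho,\ w(A\setminus P)+r(P)-\delta'\}.$$
Truncating a nondecreasing submodular function at a constant preserves both properties. So $u$ is submodular, and so is
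$$u_P(A)=\min\bigl\{\rho,\ w(A\setminus P)+\min\{w(A\cap P),\,r(P)-\delta'\}\bigr\}.$$
Submodularity of $g$ gives $r(A)\le w(A)$, and hence $u\ge r$. On the other hand, $u_P(P)\le r(P)-\delta'$.

Let $K$ bound the absolute values of all marginal gains of $g$. For $S\subseteq V$ put
$$f(S)=g(C)+m(S\cap T)+u(S\cap T)+K\,|(S\setminus T)\mathbin{\triangle}C|,$$
and define $f_P$ in the same way from $u_P$. The last term is modular, so these functions are submodular. We have $f\ge g$ everywhere, while $(f_P-g)(C\cup P)\le-\delta'$.

Run the algorithm of Definition 6 on $f$. Record $S\cap T$ for each query $S$ and for the output $S$. If $u$ and $u_P$ agree on all the recorded sets, then the same random choices produce the same run on $f_P$. The output of that run has $f_P-g\ge0$, so the run fails. Therefore, for each $P$, with probability at least $2/3$ some recorded $W$ has $u_P(W)\ne u(W)$.

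Now make $n$ independent runs, which record at most $M$ sets. The probability that some $P$ has no such $W$ is at most $2^n3^{-n}<1$. So there is a list that contains such a $W$ for every $P$.

If $u_P(W)\ne u(W)$, then $w(W\setminus P)+r(P)-\delta'$ is smaller than both $w(W)$ and $\rho$. This gives (1) with $\delta'$ in place of $\delta$. There are finitely many lists, so one of them works for a sequence of values $\delta'$ decreasing to $\delta$. □

### 3.2 Many weak interactions force many queries

We next show that if $M$ is small and $g$ is far from modular on an interval, then a single element accounts for a large part of the distance.

**Lemma 10.** *Every interval satisfies $\kappa(\mathcal I)\le80\,c(\mathcal I)\ln M+20\delta$.*

*Proof.* Write $\kappa=\kappa(\mathcal I)$ and $\sigma=c(\mathcal I)$. We may assume that $\sigma>0$ and that $g$ is normalized on $\mathcal I$. Let $R_t$ contain each element of $F$ independently with probability $t$, and put $G(t)=\mathbb E\,g(C\cup R_t)$. Then $G(0)=G(1)=0$, and
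$$G'(t)=\sum_{i\in F}\mathbb E\,\partial_i g(C\cup R_t)$$
is nonincreasing, so $G$ is concave. Proposition 5 gives
$$G(1/2)=\tfrac12\,\mathbb E\,J_{\mathcal I}(R_{1/2})\ge\kappa/4.$$
By concavity, one of $G(1/4)$ and $G(3/4)$ is at most $G(1/2)$. Reflection exchanges them, so we may assume $G(3/4)\le G(1/2)$.

Let $T=R_{3/4}$. Form $P$ by keeping each element of $T$ independently with probability $2/3$, so that $P$ is distributed as $R_{1/2}$. For each $T$, apply Lemma 9 with $m_i=\partial_i g(C\cup T)$. Then $0\le w_i\le\sigma$. Also $r$ is nondecreasing, so $\rho=r(T)$.

The number $m_i$ is independent of whether $i$ lies in $T$ or in $P$. Hence
$$\mathbb E\,r(P)=G(1/2)-\tfrac12G'(3/4),\qquad\mathbb E\,\rho=G(3/4)-\tfrac34G'(3/4).$$
Concavity and $G(1)=0$ give $G'(3/4)\ge-4G(3/4)$. Therefore
$$\begin{aligned}\mathbb E\bigl[r(P)-\tfrac7{10}\rho\bigr]&=G(1/2)-\tfrac7{10}G(3/4)+\tfrac1{40}G'(3/4)\\&\ge G(1/2)-\tfrac45G(3/4)\ \ge\ \kappa/20.\end{aligned}\tag{2}$$

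We now bound the same expectation from above. Fix $T$, and with it the list. For $W$ in the list put
$$Z_W=\tfrac3{10}\,w(W\cap P)-\tfrac7{10}\,w(W\setminus P).$$
If $W$ satisfies (1), then
$$r(P)-\tfrac7{10}\rho=\tfrac3{10}\,r(P)-\tfrac7{10}\,(\rho-r(P))\le Z_W+\delta.$$
For fixed $W$, the variable $Z_W$ is a sum of independent terms, one for each $i\in W$. The term for $i$ has mean $-w_i/30$ and lies in an interval of length $w_i$. With $\lambda=1/(4\sigma)$, Hoeffding's lemma gives
$$\mathbb E\,e^{\lambda Z_W}\le\prod_{i\in W}\exp\Bigl(-\frac{\lambda w_i}{30}+\frac{\lambda^2w_i^2}8\Bigr)\le1.$$
Summing over the list and using Jensen's inequality, we get $\mathbb E\max_WZ_W\le4\sigma\ln M$. Averaging over $T$ and comparing with (2) yields $\kappa/20\le4\sigma\ln M+\delta$. □

### 3.3 Counting nearly modular sets

Fix an interval $\mathcal I=[C,D]$ with $\sigma=c(\mathcal I)>0$. Let $R$ be a uniformly random member of $\mathcal I$, and put
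$$\mu_i=\mathbb E\,\partial_i g(R),\qquad U=\{i\in F:\partial_i g(C)-\mu_i\ge\sigma/4\}.$$
For $\eta\in\{0,1/16\}$, let $\mathcal P_\eta(g,\mathcal I)$ be the family of sets $P\subseteq U$ such that
$$g(C\cup A)-g(C)\ge\sum_{i\in A}\bigl(\partial_i g(C)-\eta\sigma\bigr)\qquad\text{for every }A\subseteq P.\tag{3}$$
This family is closed under taking subsets. It does not change when a modular function is subtracted from $g$.

**Lemma 11.** *Write $\mathcal P_\eta=\mathcal P_\eta(g,\mathcal I)$.*

1. *Every $P\in\mathcal P_\eta$ has $|P|\le16\,\kappa(\mathcal I)/\sigma$.*
2. *If $\delta=0$, then $|\mathcal P_0|\le M^{O(1)}$.*
3. *For every $\delta\ge0$, we have $\ln|\mathcal P_{1/16}|=O\bigl(\ln M\log\log n+(\delta/\sigma)\ln n\bigr)$.*

*Proof.* Normalize $g$ on $\mathcal I$ and write $\kappa=\kappa(\mathcal I)$. For $A\subseteq F$, submodularity gives
$$-\kappa\le\mathbb E\,[g(R\cup A)-g(R)]\le\mathbb E\sum_{i\in A\setminus R}\partial_i g(R)=\tfrac12\mu(A).$$
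Apply Lemma 9 with $T=U$ and $m_i=\partial_i g(C)-\sigma/4$. Every $w_i$ equals $\sigma/4$. Since $m_i\ge\mu_i$ on $U$, we have
$$r(A)\le g(C\cup A)-\mu(A)\le3\kappa$$
for all $A\subseteq U$, so $\rho\le3\kappa$. For $P\in\mathcal P_\eta$, condition (3) gives
$$r(P)\ge(\tfrac14-\eta)\,\sigma|P|\ge\tfrac3{16}\sigma|P|.$$
These two bounds prove the first statement.

Put $s=\ln M+\delta/\sigma$, so that $\kappa/\sigma=O(s)$ by Lemma 10. For $P\in\mathcal P_\eta$, the set $W$ supplied by (1) satisfies
$$|P\setminus W|\le4\eta|P|+4\delta/\sigma,\qquad|W\setminus P|\le4(3\kappa+\delta)/\sigma.\tag{4}$$
In particular, both $|P|$ and $|W|$ are $O(s)$. Let $\mathcal B$ be the family of all subsets of the list members that arise in this way. Then
$$|\mathcal B|\le M\,2^{O(s)}=e^{O(s)}.$$
If $\eta=\delta=0$, then (4) says that $P\subseteq W$. So $\mathcal P_0\subseteq\mathcal B$, which proves the second statement.

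Now let $\eta=1/16$. The set $P\cap W$ belongs to $\mathcal B$, and the remainder $P\setminus W$ again belongs to $\mathcal P_\eta$. We can therefore apply (4) repeatedly. After $t$ steps, $P$ is written as a union of $t$ members of $\mathcal B$ and a remainder of size at most $4^{-t}|P|+16\delta/(3\sigma)$. Consequently
$$\ln|\mathcal P_{1/16}|\le O(ts)+O(4^{-t}s+\delta/\sigma)\ln n.$$
Taking $t=\lceil\log_4\ln n\rceil$ proves the third statement. □

### 3.4 Counting the iterations

Fix $\eta\in\{0,1/16\}$. Let $\mathcal I=[C,D]$ be an internal node of the recursion tree, and let $\sigma=c(\mathcal I)$. Since $\kappa(\mathcal I)>\epsilon/3\ge0$, we have $\sigma>0$.

The *phase* of $\mathcal I$ consists of the internal nodes $\mathcal I'$ at or below $\mathcal I$ with $c(\mathcal I')\ge(1-\eta)\sigma$. It is a subtree rooted at $\mathcal I$, because $c$ does not increase down the tree. An *exit* is a node outside the phase whose parent is in the phase.

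**Lemma 12.** *The phase of $\mathcal I$ has at most $|\mathcal P_\eta(g,\mathcal I)|\cdot|\mathcal P_\eta(g^*,\mathcal I^*)|$ exits.*

*Proof.* Suppose a node $\mathcal I'=[C',D']$ of the phase branches on $i$. Then
$$[\partial_i g(C)-\partial_i g(C')]+c_i(\mathcal I')+[\partial_i g(D')-\partial_i g(D)]=c_i(\mathcal I)\le\sigma.$$
Both brackets are nonnegative, and the middle term is at least $(1-\eta)\sigma$. Hence
$$\partial_i g(C')\ge\partial_i g(C)-\eta\sigma,\qquad\partial_i g(D')\le\partial_i g(D)+\eta\sigma.\tag{5}$$
Also $c_i(\mathcal I)\ge\sigma/2$, so $i$ belongs to $U$ or to
$$U^*=\{i\in F:\mu_i-\partial_i g(D)\ge\sigma/4\}.$$
Since $\partial_i g^*(S)=-\partial_i g(V\setminus S)$, the set $U^*$ plays the role of $U$ for $(g^*,\mathcal I^*)$.

Consider the path from $\mathcal I$ to an exit. Let $P$ consist of the branching elements in $U$ that the path includes. Let $P^*$ consist of the branching elements outside $U$ that the path excludes. The pair $(P,P^*)$ determines the path. Indeed, at a node that branches on $i\in U$, the path includes $i$ exactly when $i\in P$. At any other node, it excludes $i$ exactly when $i\in P^*$.

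It remains to check that the two sets belong to the stated families. Take $A\subseteq P$ and add its elements to $C$ in the order of the path. When $i$ is added, the current set is contained in the set $C'$ of the node that branched on $i$. By submodularity and (5), the gain is at least $\partial_i g(C)-\eta\sigma$. Summing gives (3), so $P\in\mathcal P_\eta(g,\mathcal I)$. The same argument for $g^*$, using the second half of (5), gives $P^*\in\mathcal P_\eta(g^*,\mathcal I^*)$. □

*Proof of Theorem 8.* If the root is a leaf, the upper bounds are trivial. Otherwise, start a phase at the root, and start a new phase at every exit that is an internal node. By induction on the depth, there is a path from the root to a leaf such that $N_\epsilon(g)$ is at most the product of the numbers of exits of the phases on that path. Let $\sigma_1,\dots,\sigma_p$ be the values of $c$ at the roots of these phases. Then
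$$\sigma_1=\Delta,\qquad\sigma_{j+1}<(1-\eta)\sigma_j.$$

For the first statement, take $\eta=1/16$ and $\delta=\epsilon/120$. An internal node has $\kappa>\epsilon/3$, so $\sigma_p>\epsilon/(3n)$ and $p=O(L)$. Since $\kappa>40\delta$ at such a node, Lemma 10 gives $\delta/\sigma_p<4\ln M$. The $\sigma_j$ decrease geometrically, so $\sum_j\delta/\sigma_j\le64\ln M$. By Lemmas 11 and 12,
$$\ln N_\epsilon(g)=O(p\ln M\log\log n+\ln M\ln n)=O(L\ln M\log\log n).$$

For the second statement, take $\epsilon=\delta=0$. The $\sigma_j$ are now positive integers. With $\eta=0$ there are at most $\Delta$ phases on the path, each with $M^{O(1)}$ exits. With $\eta=1/16$ there are $O(\log(2+\Delta))$ phases, each with $M^{O(\log\log n)}$ exits.

For the third statement, again take $\eta=1/16$ and $\delta=\epsilon/120$. If $\kappa(\mathcal I)>\epsilon/3$, then $20\delta<\kappa(\mathcal I)/2$, and Lemma 10 gives $\kappa(\mathcal I)/c(\mathcal I)<160\ln M$. This proves the lower bound. By Lemma 12 and the first part of Lemma 11, each of the $O(L)$ phases has at most $(n+1)^{32k}$ exits. This proves the upper bound. □

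## 4 Tractable cases and applications to learning

In this section, we describe what Theorem 8 says about families of functions, and then return to the two learning problems.

**Corollary 13.** *Let $\mathcal G$ be any family of integer-valued submodular functions on which $\Delta$ is bounded. The following are equivalent, with polynomial bounds understood uniformly over $g\in\mathcal G$.*

1. *The randomized query complexity $Q_0(g)$ is polynomial in $n$.*
2. *Each $g$ is the maximum of polynomially many modular functions.*
3. *Algorithm 1 with $\epsilon=0$ runs in polynomial time.*

*If $\Delta$ is only polynomially bounded, the equivalence holds with "quasi-polynomial" in all three statements.*

*Proof.* The first statement implies the third by Theorem 8. The third implies the second by Proposition 7. The second implies the first, by one submodular minimization for each modular function. □

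No closure property of $\mathcal G$ is needed, and the values of $g$ may grow with $n$. Randomization, advance knowledge of $g$ and unlimited computation add no tractable cases.

For many functions used in practice, the sizes of the weights play no role.

**Corollary 14.** *Let $g=\sum_ja_jg_j$, where the $a_j$ are positive reals and the $g_j$ are integer-valued and submodular. Put $g'=\sum_jg_j$. Then $f-g$ can be minimized exactly in*
$$M_0(g)^{O(\log(2+\Delta(g'))\log\log n)}$$
*iterations.*

*Proof.* Build the recursion tree for $g'$ with $\epsilon=0$. On each leaf every $g_j$ has $J=0$, and hence so does $g$. By Lemma 4, the modular lower bound of $g$ for that leaf is exact on it. So $N_0(g')$ iterations suffice.

Let $a=\min_ja_j$. Then $g-ag'$ is submodular, and
$$a(f-g')=(af+g-ag')-g.$$
So an algorithm for $g$ also solves the problem for $g'$, and $Q_0(g')\le Q_0(g)$. Now apply Theorem 8 to $g'$. □

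This covers graph and hypergraph cuts, coverage functions and sums of matroid rank functions, with arbitrary weights. In each case $\Delta(g')$ is at most twice the number of terms.

For feature selection with variables taking at most $q$ values, we have $\Delta\le\log q$. For fixed $q$ and $\epsilon\ge n^{-O(1)}$, the exponent in the first part of Theorem 8 is $O(\log n\log\log n)$. The third part identifies the source of difficulty. Selection is easy if, in every conditional submodel with appreciable dependence, some single feature shares about as much information with the rest as crosses the strongest split. Selection is hard if some submodel spreads its dependence over many weakly dependent features.

Requiring the cost $f$ to be nondecreasing changes $Q_\delta$ by at most a polynomial factor. Since entropy is nondecreasing, any submodular $f$ can be replaced by the nondecreasing submodular function $\min_{S'\supseteq S}f(S')$, and the output $S$ by the minimizing $S'$.

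For structure learning, the split must differ from $\emptyset$ and $V$. We impose this in each minimization of $f-h_\pi$, by trying every choice of one element inside the split and one outside. The proof of Proposition 7 is unchanged, because the modular functions approximate $g$ at every set. So each separator step of [14] can be solved to within $\epsilon$ of its global optimum in $N_\epsilon(g)$ iterations, and here $\Delta\le2\log q$. The permutations are computed from the unlabeled distribution and serve for every class variable. This guarantee concerns the individual splits, and does not make the resulting tree optimal.

## 5 Conclusions

Replacing $g$ by modular lower bounds was proposed as a heuristic. With the permutations chosen as above, it has a global guarantee. Its number of iterations is also close to the number of queries that any algorithm needs for the same $g$.

The comparison is with algorithms that treat $f$ as an arbitrary submodular oracle, so special structure in $f$ can still help. Two questions remain. First, we proved a polynomial relation only for integer-valued $g$ with bounded $\Delta$, and we do not know whether some rule for choosing permutations achieves one for all $g$. Second, our general bound depends on $\log(\Delta/\epsilon)$. It therefore does not settle exact minimization for real-valued functions outside Corollary 14.
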